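# Single-Pass Streaming Algorithm for Minimum Cost Submodular Cover with Arbitrary Costs and Almost Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Minimum cost Submodular Cover (MSC) for a monotone utility in the value-oracle streaming model. For general costs, earlier algorithms either store the whole ground set, or need memory or passes that grow with the range of the costs. We show that neither is necessary. Given an upper bound $k$ on the number of elements in an optimal solution, and constants $\epsilon,\delta>0$, our deterministic algorithm reads the $n$ elements once, in any order, and returns a $(\frac{1+\delta}{\epsilon},1-\epsilon)$-bicriteria approximation. It stores $k^{1+o(1)}$ elements and makes $nk^{o(1)}$ queries. The memory bound depends on neither $n$ nor the costs, and it is optimal up to the factor $k^{o(1)}$. The main tool is a one-pass summary that, for all cost thresholds at once, approximately spans any $k$ elements below the threshold by stored elements below the same threshold.

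**Keywords:** Submodular Cover, Streaming Algorithm, Bicriteria Approximation, Space Complexity

## 1 Introduction

An instance of Minimum cost Submodular Cover (MSC) consists of a ground set $V$ of $n$ elements, a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$, positive additive costs $c$, and a threshold $T>0$. A set $S$ is feasible if $f(S)\ge T$, and we seek a feasible set of minimum cost. This cost is denoted by $\mathsf{opt}$. The problem models data summarization and the selection of seeds in social networks [10,12], where the input may be too large to store.

For unit costs, there is a simple streaming solution. If an optimal set has at most $k$ elements, one pass and $O(k/\epsilon)$ stored elements suffice to reach utility $(1-\epsilon)T$ at cost $O(\mathsf{opt}/\epsilon)$ [12]. With general costs, the same method needs a separate run for every scale on which $\mathsf{opt}$ might lie, and these scales are hard to rule out. Suppose that costs fall sharply along the stream while the total utility stays well below $T$. A last, nearly free element may supply exactly what is missing from any one earlier element. Until it arrives, each of the earlier scales may be the right one.

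Crawford [7] runs these guesses either sequentially or in parallel, so the passes or the memory depend on the numerical range of the input. Tran *et al.* [14] remove that dependence by sorting the ground set. They report a $(1/\epsilon,1-\epsilon)$-bicriteria guarantee with $O(\frac1\epsilon\log\frac n\epsilon)$ passes and $O(n)$ memory. This leaves a basic question: *can MSC with arbitrary costs be approximated in one pass, with memory bounded only in terms of the solution size and the accuracy?*

We answer this question affirmatively. **Our contributions** are the following. Throughout, $f$ is monotone and the bound $k$ is given to the algorithm.

- We give a deterministic single-pass $(\frac{1+\delta}{\epsilon},1-\epsilon)$-bicriteria algorithm. For fixed $\epsilon$ and $\delta$, it stores $k^{1+o(1)}$ elements and makes $nk^{o(1)}$ queries (Theorem 2). Memory $\Omega(k)$ is necessary. To our knowledge, no single-pass memory bound independent of both $n$ and the costs was known in this model.
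- We construct a one-pass summary $K$ with the following property for $f\le1$. For every $\theta$, any $k$ elements of cost at most $\theta$ add at most $\rho$ to the utility of the elements of $K$ of cost at most $\theta$. For fixed $\rho$, its size is $k^{1+o(1)}$ (Theorem 1).
- With $\lceil\ln(1/\epsilon)\rceil$ passes and $\epsilon\le1/2$, the cost ratio falls to $O(\log(1/\epsilon))$. Alternatively, with one pass, constant $\delta$ and memory polynomial in $k/\epsilon$, the number of queries falls to $O(\frac n\epsilon\log\frac k\epsilon)+\mathrm{poly}(k/\epsilon)$ (Corollaries 1 and 2).

The main difficulty is that approximate spanning is not transitive. An element is discarded because stored elements nearly span it. Those elements later give way to cheaper ones, and the errors can accumulate without bound. Our construction controls this with two components. The first splits the stream into levels, each of which extends only toward smaller costs. Within a level, a new substitute is tested against the set that originally justified discarding the elements, so the new error replaces the old one. The second is a recursion on utility that keeps the number of levels small. It passes upward a certificate with two parts, of which only the smaller ever needs a substitute.

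**Organization.** Section 2 reviews related work, and Section 3 fixes the notation and the model. Section 4 presents the algorithm and its analysis. Section 5 gives two extensions, and Section 6 concludes.

## 2 Related Works

Wolsey [15] proved a logarithmic ratio for the greedy algorithm, and Goyal *et al.* [10] analyzed a bicriteria version. Both require repeated access to the ground set. Ran *et al.* [13] reduce the costs to a polynomial range by locating the shortest feasible prefix in cost order. This is the preprocessing used by Tran *et al.* [14], whose algorithm makes $O(\frac n\epsilon\log\frac n\epsilon)$ queries.

Norouzi-Fard *et al.* [12] introduced streaming submodular cover for unit costs. They also showed that meeting the threshold exactly admits no nontrivial single-pass approximation in sublinear memory. Crawford [7] treated general costs and non-monotone utilities, obtaining a $(O(1/\epsilon^2),(1-\epsilon)/2)$-bicriteria guarantee. The number of passes of her algorithm MULTI is logarithmic in $\mathsf{opt}/\min_e c(e)$. The memory of her algorithm SINGLE has a factor logarithmic in the ratio between an upper and a lower estimate of $\mathsf{opt}$.

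For explicitly given set systems, Emek and Rosén [8] find a weighted $(1-\epsilon)$-cover with ratio $O(1/\epsilon)$ in one pass. They keep information about each point of the universe, which a value oracle does not provide. Chakrabarti and Wirth [5] showed that the order $1/\epsilon$ is necessary for single-pass semi-streaming partial set cover on large universes, even with unit costs.

We build on several known ideas. Selection by a marginal threshold is standard [2,12]. Starting copies of an algorithm at checkpoints and deleting redundant ones comes from smooth histograms [4], which were applied to submodular maximization in [6,9]. Our levels resemble the piles of patience sorting [1]. Blank *et al.* [3] use a related decomposition into consistently ordered substreams for $k$-center with expiration times. Finally, for a matroid rank function, the exchange algorithm familiar from streaming minimum spanning trees [11] maintains a basis that spans every cost prefix exactly. Theorem 1 is an approximate counterpart for all bounded monotone submodular functions.

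## 3 Preliminaries

We assume $f(\emptyset)=0$. Replacing $f$ by $\min\{f,T\}/T$, we assume in all proofs that $0\le f\le1$ and $T=1$. For a monotone submodular $g$, write $g(X|Z)=g(X\cup Z)-g(Z)$. This quantity is monotone and submodular in $X$, and hence subadditive in $X$. It is non-increasing in $Z$, and

$$g(X|Z)\le g(X|Y\cup Z)+g(Y|Z).\tag{1}$$

For a set $X$, let $X_{\le\theta}=\{e\in X:c(e)\le\theta\}$, and define $X_{<\theta}$ similarly. Let $\mathrm{top}(X)$ be the largest cost of an element of $X$, with $\mathrm{top}(\emptyset)=0$.

An $(x,y)$-**bicriteria approximation** is a set $S$ with $c(S)\le x\cdot\mathsf{opt}$ and $f(S)\ge yT$. Let $\mathsf{opt}_k$ be the least cost of a feasible set with at most $k$ elements. Thus $\mathsf{opt}_k=\mathsf{opt}$ whenever some optimal solution has at most $k$ elements.

**Streaming model.** Elements arrive in an arbitrary order, each with its cost. The oracle may be queried on subsets of the stored elements and the arriving element. Memory is the number of stored elements. The auxiliary data of our algorithms have size polynomial in their memory bound.

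Memory $(1-\epsilon)k$ is necessary, as shown by $k$ unit-cost elements with $f(S)=|S|$ and $T=k$. This example also explains why $k$ is an input. One further element could be feasible on its own, but the memory has been used before it arrives.

**Definition 1.** A set $K\subseteq E$ is a *$(k,\rho)$-summary* of $E$ if $f(O|K_{\le\theta})\le\rho$ for every $\theta\ge0$ and every $O\subseteq E_{\le\theta}$ with $|O|\le k$.

## 4 Proposed Algorithm

We first introduce certificates, then use them to maintain a summary, and finally solve MSC with two summaries. Fix integers $k,d\ge1$ and $\rho\in(0,1/2]$, and set

$$b=\lceil(4k/\rho)^{1/d}\rceil,\qquad r=\lceil8d/\rho\rceil,\qquad\tau=2b^{-d},$$

$$w_i=b^i\tau,\qquad\gamma_i=\frac{w_i}{br},\qquad\eta_i=\frac{2i\,w_i}{r}\qquad(0\le i\le d).$$

Then $b\ge2$, $w_d=2$, $\tau k\le\rho/2$ and $\eta_d\le\rho/2$.

### 4.1 Certificates

**Definition 2.** Let $g$ be monotone and submodular with $g(\emptyset)=0$. A pair of sets $(U,R)$ *certifies* $E$ under $g$ with error $\eta$ if

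$$g(O|U\cup R_{\le\theta})\le\tau|O|+\eta\qquad\text{for all }\theta\ge0\text{ and }O\subseteq E_{\le\theta}.$$

Such a pair also certifies every subset of $E$. To *feed* an element $e$ to $(U,R)$ means to add $e$ to $U$ if $g(e|U)\ge\tau$, and to do nothing otherwise. Unions of certificates are taken coordinatewise.

**Lemma 1.** *Certificates have the following properties.*

(a) *Feeding $e$ to a certificate for $E$ gives a certificate for $E\cup\{e\}$ with the same error.*

(b) *The union of certificates for $E_1$ and $E_2$ certifies $E_1\cup E_2$, with the sum of their errors.*

(c) *If $(U,R)$ certifies $E$ under $g(\cdot|C)$, and $\mathrm{top}(C)\le c(e)$ for all $e\in E$, then $(U,R\cup C)$ certifies $E$ under $g$ with the same error.*

(d) *Let $(U_1,R_1)$ certify $E_{<y}$ and $(U_2,R_2)$ certify $E$, each with error $\eta$. If $\mathrm{top}(N)\le y$ and $g(U_2|N)\le\gamma$, then $(U_1,R_1\cup R_2\cup N)$ certifies $E$ with error $\eta+\gamma$.*

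*Proof.* After feeding we have $g(e|U)\le\tau$, so (a) follows from subadditivity. For (b), partition $O$ into a subset of $E_1$ and a subset of $E_2$, and use subadditivity again. For (c), note that $C=C_{\le\theta}$ whenever $E_{\le\theta}$ is nonempty.

For (d), let $O\subseteq E_{\le\theta}$. If $\theta<y$, the first certificate suffices. If $\theta\ge y$, then $N=N_{\le\theta}$, and (1) gives

$$g(O|N\cup(R_2)_{\le\theta})\le g(O|U_2\cup(R_2)_{\le\theta})+g(U_2|N)\le\tau|O|+\eta+\gamma.\qquad\square$$

In (d), the set $N$ has to span only $U_2$, and the errors of the two certificates do not add. Both facts matter for the memory bound.

### 4.2 Maintaining a Summary

**Algorithm description.** The data structure is built from *modules* of heights $0,\dots,d$. A module of height $i$ is created with a *limit* $\lambda\in(0,\infty]$ and a function $g$, which is $f$ conditioned on some stored set. We write $E$ for the set of elements inserted into it so far. This set is not stored. The module supports three operations.

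- **Insert**$(e)$ is allowed when $c(e)<\lambda$. It may return a *witness*, which is a set $W\subseteq E_{<\lambda}$ with $g(W)\ge w_i$.
- **Cut**$(z)$ lowers the limit to $z$. If a witness $W$ is returned, the caller must discard the module, or cut it at some $z\le\mathrm{top}(W)$, before the next stream element.
- **Cert**$(\theta)$ is allowed for $\theta<\lambda$, also between an insertion and the following cut. It returns a certificate $(U,R)$ for $E_{\le\theta}$ under $g$ with error $\eta_i$, where $U\subseteq E_{\le\theta}$.

The stream is inserted into one module of height $d$ with $g=f$ and $\lambda=\infty$. The summary $K$ is the set of all stored elements.

*Height zero.* Insert$(e)$ returns $\{e\}$ if $g(e)\ge\tau$. The module stores only its most recent witness $W$, with $W=\emptyset$ initially. Cert returns $(\emptyset,W)$.

*Levels and cells.* A module of height $i\ge1$ has *frontiers*

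$$0=\phi_0\le\phi_1\le\dots\le\phi_b=\lambda,$$

which never increase. An arriving element $e$ is assigned permanently to the *level* $j$ with $\phi_j\le c(e)<\phi_{j+1}$. Let $E^j$ be the set of elements assigned to level $j$.

Each level $j\in\{0,\dots,b-1\}$ keeps two ordered *lists* of nonempty intervals $[y,x)$, called *cells*. Its *active* cells partition $[\phi_j,\phi_{j+1})$. Its *archived* cells partition $[\phi_{j+1},\lambda)$.

Each cell has an *inner* certificate, used to answer Cert. It also has an *outer* certificate, used for merging, unless it has been shortened as described below. An active cell $[y,x)$ further has a set $C$, its *seed*, and a *child*. The child is a module of height $i-1$ with function $g(\cdot|C)$ and limit $x$.

Initially $\phi_1=\dots=\phi_b=\lambda$. The only cell is the active cell $[0,\lambda)$ of level $0$, with an empty seed, certificates $(\emptyset,\emptyset)$ and a new child.

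*Cut.* To *trim* a cell $[y,x)$ at $z$, delete it if $z\le y$, and leave it unchanged if $z\ge x$. Otherwise, shorten it to $[y,z)$, drop its outer certificate, and call Cut$(z)$ on its child if it has one. The operation Cut$(z)$ trims every cell at $z$ and replaces each $\phi_j$ by $\min\{\phi_j,z\}$.

*Cert.* For $\phi_j\le\theta<\lambda$, take the cell of level $j$ that contains $\theta$, and let $(U,R)$ be its inner certificate. If the cell is archived, define $\mathrm{Cert}_j(\theta)=(U,R)$. If it is active with seed $C$, define

$$\mathrm{Cert}_j(\theta)=(U\cup U',\;R\cup R'\cup C),$$

where $(U',R')$ is the child's answer to Cert$(\theta)$. The operation Cert$(\theta)$ returns the union of $\mathrm{Cert}_j(\theta)$ over all $j$ with $\phi_j\le\theta$. It makes no oracle queries. By induction on the height, its answer changes with $\theta$ only at left endpoints of cells of the module or its descendants.

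*Insert.* This operation is given in Algorithm 1. It collects *candidates* for the witness as it proceeds.

---

**Algorithm 1:** Insert$(e)$ in a module of height $i\ge1$

1. Find the active cell $Q$ containing $c(e)$. Let $j$ be its level and $C$ its seed.
2. For every cell $[y,x)$ of level $j$ with $c(e)<x$, feed $e$ to its outer certificate, if present. If this cell is not $Q$, also feed $e$ to its inner certificate.
3. Insert $e$ into the child of $Q$. If no witness is returned, go to line 8.
4. Let $W$ be the witness, and set $z\leftarrow\mathrm{top}(W)$. If $j=b-1$, make $C\cup W$ a candidate and go to line 8.
5. Split $[z,\phi_{j+1})$ at the left endpoints of the active cells of level $j$ and of all cells in their descendants. Make each piece $[y,x)$ an archived cell of level $j$. Both its certificates are copies of $\mathrm{Cert}_j(y)$, computed from the active cells.
6. Trim the active cells of level $j$ at $z$.
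7. Give level $j+1$ an active cell $[z,\phi_{j+1})$ with seed $C\cup W$, certificates $(\emptyset,\emptyset)$ and a new child. Then set $\phi_{j+1}\leftarrow z$.
8. Run Sweep once on all active cells, and once on the archived cells of each level.
9. For every certificate $(U,R)$ of a cell with $g(U)\ge w_i$, make $U$ a candidate.
10. If there are candidates, return one of smallest top.

**Sweep**, on a sequence of disjoint cells:

11. Set $N\leftarrow\emptyset$. Scan the cells from left to right, stopping as soon as $g(N)\ge w_i$.
    - If the cell is first or last in its list, *keep* it.
    - Otherwise, let $(U,R)$ be its outer certificate. If $g(U|N)>\gamma_i$, keep the cell and set $N\leftarrow N\cup U$. If not, mark it *redundant*.
12. Merge each maximal run of consecutive redundant cells.
13. If $g(N)\ge w_i$, make $N$ a candidate.

---

*Merging.* A run in line 12 lies within one list and covers an interval $[y,x)$. Let $(U_1,R_1)$ be the outer certificate of the kept cell just before the run. Let $(U_2,R_2)$ be the outer certificate of the last cell of the run. The set $N$ does not change while the run is scanned, and we use its value at that time.

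The run is replaced by one cell $[y,x)$ in the same list. This cell takes over $(U_2,R_2)$ as its outer certificate, and its inner certificate is

$$(U_1,\;R_1\cup R_2\cup N).\tag{2}$$

If it is active, it receives the seed of the first cell of the run and a new child. All other data of the run, including the old inner certificates and children, are discarded.

**Theoretical Analysis.**

**Theorem 1.** *Let $f:2^V\to[0,1]$ be monotone and submodular with $f(\emptyset)=0$. For all integers $k,d\ge1$ and $\rho\in(0,1/2]$, the deterministic data structure above*

- *holds a $(k,\rho)$-summary of the elements seen so far after every arrival;*
- *stores at most $M(k,\rho)=(d/\rho)^{O(d)}k^{1+3/d}$ elements;*
- *makes at most $(d/\rho)^{O(1)}k^{2/d}\,n$ queries on a stream of length $n$.*

*Proof.* Define

$$u_i=4ib^{i+1},\qquad a_i=4dr\,b^{i+1},\qquad q_i=5b(2^{i+1}-1)a_i.$$

We show by induction on $i$ that a module of height $i$ meets its specification, that its witnesses have size at most $a_i$, and that Cert returns pairs with $|U|\le u_i$ and $|R|\le q_i$.

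At height zero, every witness other than the most recent one has cost at least the current limit. Hence each element of $E_{<\lambda}$ either has value less than $\tau$ or belongs to $W$. So $(\emptyset,W)$ is a certificate with error zero, and the size bounds hold.

Now let $i\ge1$. New cells enter a list at its left end, and a shortened cell is the last of its list. Thus only the last cell of a list can lack an outer certificate, and Sweep is well defined.

The module also meets its obligation to a child that returns a witness. If $j<b-1$, line 6 cuts or discards the child. If $j=b-1$, the module itself returns a witness with top at most $z$, and the caller's response cuts or discards the child.

**Prove the invariants.** We claim that every cell $[y,x)$ of level $j$ satisfies the following.

- **(A)** Its outer certificate $(U,R)$, if present, certifies $E^j_{<x}$, and $U\subseteq E_{<x}$.
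- **(B)** Its inner certificate $(U,R)$ certifies the elements of $E^j_{<x}$ that were not inserted into its current child, and $U\subseteq E_{\le y}$. For an archived cell, this means all of $E^j_{<x}$.
- **(C)** If it is active, its seed satisfies $C\subseteq E_{\le y}$ and $g(C)\ge jw_{i-1}$. The seed is a union of $j$ witnesses of modules of height $i-1$.

We also claim the following upper bounds. The errors are verified here, and the sizes in the next step.

| Certificate | Error | Size of $U$ | Size of $R$ |
|---|---|---|---|
| outer, active cell | $0$ | $b^i$ | $0$ |
| inner, active cell | $\gamma_i$ | $2b^i$ | $a_i$ |
| $\mathrm{Cert}_j(\theta)$, active cell | $\gamma_i+\eta_{i-1}$ | $2b^i+u_{i-1}$ | $2a_i+q_{i-1}$ |
| outer, archived cell | $\gamma_i+\eta_{i-1}$ | $3b^i+u_{i-1}$ | $2a_i+q_{i-1}$ |
| inner, archived cell | $2\gamma_i+\eta_{i-1}$ | $4b^i+u_{i-1}$ | $5a_i+2q_{i-1}$ |

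A child receives only elements whose costs lie in its cell. By (B), (C) and Lemma 1(b,c), the pair $\mathrm{Cert}_j(\theta)$ therefore certifies $E^j_{\le\theta}$ with the stated error, and its first set lies in $E_{\le\theta}$.

The invariants hold initially, and trimming preserves them. Lines 2 and 3 preserve them by Lemma 1(a). Here we use that a cell $[y,x)\ne Q$ of level $j$ with $c(e)<x$ has $c(e)<y$.

On a piece $[y,x)$ created in line 5, the pair $\mathrm{Cert}_j(\theta)$ is constant. Its first set thus lies in $E_{\le y}$. It certifies $E^j_{\le\theta}$ for every $\theta\in[y,x)$, and hence certifies $E^j_{<x}$. This gives (A) and (B) for the new archived cells.

Before line 7, every element of $E^{j+1}$ has cost at least $\phi_{j+1}$, because frontiers never increase. The empty certificates of the new cell are therefore valid. Its seed has top $z$, and

$$g(C\cup W)=g(C)+g(W|C)\ge(j+1)w_{i-1}.\tag{3}$$

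This gives (C).

For a merge, (A) and (C) are inherited. The sets $U_1$ and $N$ come from outer certificates of cells to the left of $y$, so they lie in $E_{<y}$. Moreover, $g(U_2|N)\le\gamma_i$. By Lemma 1(d), the pair (2) certifies all of $E^j_{<x}$, with error at most $\gamma_i$ above the bound for outer certificates in that list. This proves (B) and the error bounds, however many merges take place.

Every candidate lies in $E_{<\lambda}$ and has value at least $w_i$; for line 4 this is (3). Hence the returned set is a witness. By Lemma 1(b), Cert has error at most $b(2\gamma_i+\eta_{i-1})=\eta_i$. Levels with $\phi_j>\theta$ may be omitted from it, since they contain no element of cost at most $\theta$.

**Prove the size bounds.** Once feeding has added $b^i$ elements to a certificate, its first set $U$ has $g(U)\ge w_i$. If the certificate survives to line 9, the module is subsequently discarded or cut at a point no larger than $\mathrm{top}(U)$. For an inner certificate, this deletes the cell, by (B). For an outer certificate, it deletes or shortens the cell, by (A). In each case the certificate disappears. Thus feeding adds at most $b^i$ elements to any certificate during its lifetime.

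The bounds on $U$ now follow row by row. An active outer certificate starts empty. An active inner certificate starts empty or takes its first set from an active outer certificate. Archived certificates start as in line 5, except that a merge takes the first set of an inner certificate from an archived outer certificate.

In particular, every first set in a cell has size at most $4b^i+u_{i-1}=4ib^i$. A sweep enlarges $N$ at most $w_i/\gamma_i=br$ times, so $|N|\le br\cdot4ib^i\le a_i$. Seeds and the candidate in line 4 have size at most $ba_{i-1}=a_i$. Hence all witnesses have size at most $a_i$.

The bounds on $R$ follow from (2) and the definition of $\mathrm{Cert}_j$. Summing over the $b$ levels gives

$$b(4b^i+u_{i-1})=u_i,\qquad b(5a_i+2q_{i-1})=q_i.$$

This completes the induction.

**Prove the summary guarantee.** The top module never returns a witness, since $f\le1<w_d$. Its limit therefore stays infinite. Let $O\subseteq E_{\le\theta}$ with $|O|\le k$, and let $(U,R)=\mathrm{Cert}(\theta)$. Since $U\cup R_{\le\theta}\subseteq K_{\le\theta}$,

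$$f(O|K_{\le\theta})\le\tau k+\eta_d\le\rho.$$

**Prove complexities.** We count cells between two stream elements, when all required cuts have been made. If a sweep stops early, its set $N$ is a candidate, and the resulting cut deletes every cell that it did not scan.

A sweep involves at most $b$ lists, so it keeps at most $br+2b$ cells. Every merged cell directly follows a kept cell. Thus at most $2(br+2b)\le6br$ cells remain from each of the $b+1$ sweeps. A module therefore has at most $6br$ children and $O(b^2r)$ cells.

Apart from its child, a cell holds $O(2^ia_i)$ elements. The memory $M_i$ of a module of height $i$ satisfies $M_0\le1$ and

$$M_i\le6br\,M_{i-1}+O\big(dr^2b^3(2b)^i\big).$$

Consequently $M_d=O(dr^2b^3(6br)^d)$. Since $b\le2(4k/\rho)^{1/d}$ and $r=O(d/\rho)$, this is $(d/\rho)^{O(d)}k^{1+3/d}$. During an update, the only additional element in memory is the arriving one.

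Each stream element causes one call of Insert at each height. Excluding recursion, a call makes $O(b^2r+h)$ queries, where $h$ is the number of pieces created in line 5. To bound the total number of pieces, give weight $2(d-i)$ to an archived cell at height $i$, and weight $2(d-i)+1$ to an active one.

Every piece other than the leftmost shares its left endpoint with an active cell or a descendant cell that line 6 deletes. Distinct pieces correspond to distinct deleted cells, each of larger weight. So each such piece accounts for a decrease of at least one in the total weight.

The leftmost piece, line 7 and the merges increase the total weight by $O(d^2br)$ per call, because a new child has at most $d$ cells together with its descendants. The initial weight is $O(d^2)$, and weights are nonnegative. Hence there are $O(d^3br\,n)$ pieces in total. The number of queries is $O(d^3b^2r\,n)=(d/\rho)^{O(1)}k^{2/d}n$. $\square$

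### 4.3 Solving MSC in One Pass

**Algorithm description.** A summary controls the largest cost in a solution, but not the sum of the costs. To control the sum, we run the threshold rule for guesses $v$ of the optimum. A first summary $K$ identifies the few guesses that currently need a run. For every other guess, the relevant past elements are nearly spanned by much cheaper elements of $K$. A second summary $K'$ ensures that cheap substitutes for those elements remain available at the end.

Given $\epsilon$ and $\delta$, set

$$\rho=\frac{\epsilon\delta}{20},\qquad\beta=\epsilon-4\rho,\qquad M=M(k,\rho),\qquad M'=M(M,\rho),\qquad\mu=\frac\rho{M'},$$

where the memory bounds of Theorem 1 are taken to be integers. A *guess* is an integer power of $1+\delta/4$.

For each positive integer $s\le f(K)/\rho$, let $\theta_s$ be the least $\theta$ with $f(K_{\le\theta})\ge s\rho$. A guess $v$ is *live* if $\mu v<\theta_s\le v$ for some $s$. Initially, no guess is live.

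---

**Algorithm 2:** Single-pass algorithm for MSC

**Input:** a stream of elements and parameters $k,d,\epsilon,\delta$

1. Initialize a $(k,\rho)$-summary $K$ and an $(M,\rho)$-summary $K'$.
2. For each arriving element $e$:
   - Insert $e$ into both summaries, and recompute the live guesses.
   - Discard $S_v$ if $v$ is no longer live. Create $S_v=\emptyset$ if $v$ has just become live.
   - For each live $v$, add $e$ to $S_v$ if $f(e|S_v)\ge\beta c(e)/v+\rho/k$.
3. Consider the sets $X\cup K'_{\le\theta}$, where $\theta\ge0$ and $X$ is empty or one of the sets $S_v$. Return the cheapest one with value at least $1-\epsilon$.

---

**Theoretical Analysis.**

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\delta\in(0,1/2]$, and let $k,d\ge1$ be integers. Suppose that $f$ is monotone and submodular, and that some feasible set has at most $k$ elements. For arbitrary positive costs, Algorithm 2 is a deterministic single-pass algorithm that*

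- *returns $S$ with $f(S)\ge(1-\epsilon)T$ and $c(S)\le\frac{1+\delta}{\epsilon}\mathsf{opt}_k$;*
- *stores at most $(\frac d{\epsilon\delta})^{O(d)}k^{1+15/d}$ elements;*
- *makes at most $(\frac d{\epsilon\delta})^{O(1)}k^{8/d}\,n$ queries.*

*For fixed $\epsilon,\delta$ and $d=\Theta(\sqrt{\log k/\log\log k})$, the memory is $k\cdot2^{O(\sqrt{\log k\log\log k})}=k^{1+o(1)}$, and the number of queries is $nk^{o(1)}$.*

*Proof.* Let $O$ be a feasible set with $|O|\le k$ and $c(O)=\mathsf{opt}_k$. Let $v$ be the guess with $c(O)\le v<(1+\delta/4)c(O)$.

**Prove approximation guarantees.** Let $t\in\{0,\dots,n\}$ be the last time at which $v$ is not live, where time $t$ is just after the $t$-th element has been processed. Let $O_1$ consist of the elements of $O$ among the first $t$ elements, and let $O_2=O\setminus O_1$. Write $K^t$ for the first summary at time $t$, and put $P=K^t_{\le\mu v}$.

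Since $v$ is not live at time $t$, the interval $(f(P),f(K^t_{\le v})]$ contains no multiple of $\rho$. Therefore $f(K^t_{\le v}|P)<\rho$. Every element of $O_1$ costs at most $v$, so Theorem 1 and (1) give

$$f(O_1|P)\le f(O_1|K^t_{\le v})+f(K^t_{\le v}|P)\le2\rho.$$

The set $P$ has at most $M$ elements, each of cost at most $\mu v$. The final second summary thus satisfies $f(P|K'_{\le\mu v})\le\rho$, and

$$f(O_1|K'_{\le\mu v})\le3\rho.\tag{4}$$

If $t=n$, put $S_v=\emptyset$. Otherwise, the final run for $v$ has examined every element after time $t$. In both cases, submodularity and the selection rule give

$$f(O_2|S_v)\le\sum_{e\in O_2}\Big(\frac{\beta c(e)}v+\frac\rho k\Big)\le\beta+\rho.\tag{5}$$

Let $Y=S_v\cup K'_{\le\mu v}$. By (4) and (5),

$$1-f(Y)\le f(O|Y)\le\beta+4\rho=\epsilon.$$

So $Y$ qualifies in line 3.

The marginal gains of the elements added to $S_v$ sum to at most one, which gives $c(S_v)\le v/\beta$. Also, $c(K'_{\le\mu v})\le M'\mu v=\rho v$. Since $\beta=\epsilon(1-\delta/5)$ and $(1-\delta/5)^{-1}\le1+\delta/4$,

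$$c(S)\le c(Y)\le\Big(1+\frac\delta4\Big)\Big(1+\frac\delta4+\frac\delta{20}\Big)\frac{c(O)}\epsilon\le\frac{1+\delta}\epsilon\,\mathsf{opt}_k.$$

**Prove complexities.** There are at most $1/\rho$ values $\theta_s$, and each makes only the guesses in $[\theta_s,\theta_s/\mu)$ live. The number of live guesses is thus at most

$$L=O\Big(\frac1{\rho\delta}\log\frac{M'}\rho\Big).$$

Each $S_v$ has at most $k/\rho$ elements, so the memory is at most $M+M'+Lk/\rho$. By Theorem 1,

$$M'=(d/\rho)^{O(d)}k^{(1+3/d)^2}\le(d/\rho)^{O(d)}k^{1+15/d}.$$

Since $\log M'=O(d\log(d/\rho)+\log k)$ and $\ln k\le dk^{1/d}$, we have $L\le(d/\rho)^{O(1)}k^{1/d}$. The memory bound follows.

The two summaries use at most $(d/\rho)^{O(1)}M^{2/d}n\le(d/\rho)^{O(1)}k^{8/d}n$ queries. For each element, binary search finds all $\theta_s$ with $O(\rho^{-1}\log M)$ queries, and the runs use $O(L)$ queries. Line 3 needs $O(L\log M')$ queries, again by binary search. These terms are within the stated bound. $\square$

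## 5 Extensions

Additional passes reduce the cost to the logarithmic order attained by the greedy algorithm. The trade-off has the form known for partial set cover [5].

**Corollary 1.** *Under the assumptions of Theorem 2, for every integer $p\ge1$, a deterministic $p$-pass algorithm returns $S$ with $f(S)\ge(1-\epsilon)T$ and*

$$c(S)\le(1+\delta)\,p\,\epsilon^{-1/p}\,\mathsf{opt}_k.$$

*It stores at most $p\,(d\epsilon^{-1/p}/\delta)^{O(d)}k^{1+15/d}$ elements. In particular, for $\epsilon\le1/2$, cost $O(\log\frac1\epsilon)\,\mathsf{opt}_k$ is achieved with $\lceil\ln\frac1\epsilon\rceil$ passes and $O(k^{1+o(1)}\log\frac1\epsilon)$ stored elements.*

*Proof.* Start with $S=\emptyset$. In each pass, stop if $f(S)\ge T$. Otherwise, run Algorithm 2 on $f(\cdot|S)$ with threshold $T-f(S)$ and accuracy $\epsilon^{1/p}$, and add its output to $S$.

Every feasible set of the original instance is feasible for this residual instance. Each pass therefore costs at most $(1+\delta)\epsilon^{-1/p}\mathsf{opt}_k$ and multiplies the remaining deficit by at most $\epsilon^{1/p}$. It adds to $S$ no more elements than it stores. For the last claim, take $\delta=1/2$ and note that $\epsilon^{-1/p}\le e$ when $p=\lceil\ln(1/\epsilon)\rceil$. $\square$

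With polynomial memory, buffering removes most of the queries.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\delta$ be constant and $\epsilon\le1/2$. The same approximation guarantee is achieved deterministically in one pass with $\mathrm{poly}(k/\epsilon)$ stored elements and $O(\frac n\epsilon\log\frac k\epsilon)+\mathrm{poly}(k/\epsilon)$ queries.*

*Proof.* Take $d=1$ and read the stream in blocks of $B$ elements. Scan each block in non-decreasing cost order. Call an element a *survivor* if its marginal gain over the earlier survivors of that block is at least $\rho/(2k)$. Each block has at most $2k/\rho$ survivors.

Maintain $K$ as a $(\lceil2k^2/\rho\rceil,\rho/2)$-summary of the survivors. Consider a set $O$ of at most $k$ elements from the processed blocks, each of cost at most $\theta$. Let $X$ be the survivors of cost at most $\theta$ in the blocks that meet $O$. Then $|X|\le2k^2/\rho$ and $f(O|X)\le\rho/2$. By (1), $f(O|K_{\le\theta})\le\rho$. Hence $K$ is a $(k,\rho)$-summary of all processed elements.

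Let $M$ be the memory bound of $K$, and maintain $K'$ as an $(M,\rho)$-summary of the survivors, with memory bound $M'$. After updating both summaries for a block, recompute the live guesses and offer every element of the block to their runs. The proof of Theorem 2 applies with blocks as time steps, because its set $P$ consists of survivors.

Both $M$ and $M'$ are polynomial in $k/\epsilon$, so $L=O(\frac1\epsilon\log\frac k\epsilon)$. Updating the summaries and the guesses takes an amortized $\mathrm{poly}(k/\epsilon)$ queries per block. Choose $B=\mathrm{poly}(k/\epsilon)$ at least this large. The total number of queries is then $O(nL)+\mathrm{poly}(k/\epsilon)$. $\square$

## 6 Conclusion

For monotone MSC with a given bound $k$ on the solution size and fixed accuracy, one pass and $k^{1+o(1)}$ stored elements suffice for a $(\frac{1+\delta}\epsilon,1-\epsilon)$-bicriteria approximation, whatever the costs and the length of the stream. Arbitrary costs therefore require almost no more memory than unit costs.

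The results are theoretical. The dependence of the memory bound on the accuracy is large, and we have not evaluated the algorithm experimentally. It remains open whether $k\cdot\mathrm{poly}(\log k,1/\epsilon)$ stored elements suffice, and whether memory independent of the costs is possible for non-monotone utilities.
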